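# A Sharp Sufficient Condition for the Existence of Multivariate Space-Time Covariance Functions with Given Spatial and Temporal Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate space-time data are usually explored through two margins: the matrix-valued covariance of a map at a fixed date, and that of the time series at a fixed site. For one variable, any two margins with the same variance can be joined by multiplication. For several variables there may be no random field having both margins, even when they are valid bivariate Matérn models. To a continuous $p$-variate covariance function with non-singular colocated matrix $\Sigma$ and spectral density $f$ (with respect to any dominating measure) we attach the index $\Delta=\{\int(\det f)^{1/p}\}^p/\det\Sigma\in[0,1]$. We prove that a spatial margin and a temporal margin with the same $\Sigma$ belong to a common stationary space-time covariance whenever $\Delta_S+\Delta_T\ge1$. No parametric form or symmetry is assumed. The condition is not necessary for an individual pair of margins, but for every $p\geq2$ no weaker pair of lower bounds on the indices is sufficient. For $p=2$, the bound $1-\Delta_S$ on the temporal index is optimal for each even spatial margin. Explicit conditions follow for multivariate Matérn margins, for autoregressive margins and for mixtures of Gneiting covariances.

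**Keywords** Cross-covariance function; Gneiting class; Joint measurability; Matérn covariance; Matrix-valued spectral measure; Spatio-temporal geostatistics.

## 1 Introduction

Weather variables such as radiation, temperature and humidity differ in their spatial range and regularity. They also differ in their persistence, and one of them may lead another in time. Good models exist for each aspect taken alone: the multivariate Matérn family in space (Gneiting et al., 2010; Apanasovich et al., 2012), and vector autoregressions in time (Richardson, 1981). One would like to choose both freely and then join them. We first fix the notation needed to ask whether this is possible.

Let $\mathbf Z(\mathbf s,t)$ be a real, centered, stationary $p$-variate random field on $\mathbb R^d\times\mathbb T$, where $\mathbb T=\mathbb R$ or $\mathbb Z$. Its covariance function $\mathbf C=[C_{ij}]_{i,j=1}^p$ is given by
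$$C_{ij}(\mathbf h,u)=\mathrm{Cov}\{Z_i(\mathbf s,t),Z_j(\mathbf s+\mathbf h,t+u)\}.$$
Throughout the article, $\mathbf C_S$ and $\mathbf C_T$ are continuous $p$-variate covariance functions on $\mathbb R^d$ and $\mathbb T$, with
$$\mathbf C_S(\mathbf 0)=\mathbf C_T(0)=\Sigma,\qquad \det\Sigma>0 .$$
We call them *compatible* if there is a valid, that is non-negative definite, function $\mathbf C$ such that
$$\mathbf C(\mathbf h,0)=\mathbf C_S(\mathbf h),\qquad \mathbf C(\mathbf 0,u)=\mathbf C_T(u),\qquad (\mathbf h,u)\in\mathbb R^d\times\mathbb T. \tag{1}$$
The product $\mathbf C_S(\mathbf h)\Sigma^{-1}\mathbf C_T(u)$ satisfies (1), and it is valid when $p=1$. For $p\ge2$ it is in general not valid, because a product of non-negative definite matrices need not be non-negative definite.

Bourotte et al. (2016) extended the class of Gneiting (2002) so that each variable has its own spatial parameters. All variables share one temporal correlation in their model, and they left as an open challenge the construction of models that are flexible in space and in time together. Allard et al. (2022) and Dörr and Schlather (2023a,b) obtained variable-specific temporal behavior from pseudo cross-variograms and mixtures. Asymmetric models are given by Apanasovich and Genton (2010) and Yarger (2026). In these works the margins result from a particular construction. To our knowledge, the problem of joining two arbitrary prescribed margins has not been studied in geostatistics.

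In the spectral domain, the problem is to find a matrix-valued measure with two given marginals. Ning et al. (2015) observed that such a measure need not exist. In quantum theory its existence is called joint measurability; see Gühne et al. (2023) for a review. For measures with finitely many atoms it can be decided by semidefinite programming (Wolf et al., 2009). An explicit solution is known for $2\times2$ matrices when each measure has two atoms (Busch, 1986; Stano et al., 2008; Busch and Schmidt, 2010; Yu et al., 2010). In that case, our index and the sufficiency of our condition are due to Yu et al. (2010), who left open the case of more atoms. Other sufficient conditions use symmetrized products (Heinosaari, 2013) or smallest eigenvalues (Filippov et al., 2017).

In this article we show that one inequality, $\Delta_S+\Delta_T\ge1$, guarantees compatibility for any number of variables and for arbitrary spectral measures. Each term is computed from one margin alone. The quantity $1-\Delta$ measures how far a margin is from giving all variables the same correlation function. Flexibility in space and flexibility in time can therefore be chosen independently, provided that they add up to at most one.

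The article is organized as follows. Section 2 defines the index and states the main theorem. Section 3 establishes its optimality. Section 4 applies it to Matérn and Gneiting models, and Section 5 discusses its limits. All proofs are in the Appendix.

## 2 A compatibility condition for spatial and temporal margins

A *matrix measure* is a finite Borel measure on a closed subset of a Euclidean space, whose values are Hermitian non-negative definite $p\times p$ matrices. By the theorem of Cramér (1940), there are unique matrix measures such that
$$\mathbf C_S(\mathbf h)=\int e^{\mathrm i\,\omega^\top\mathbf h}F_S(\mathrm d\omega),\qquad \mathbf C_T(u)=\int e^{\mathrm i\eta u}F_T(\mathrm d\eta).$$
When $\mathbb T=\mathbb Z$, the frequency $\eta$ belongs to the circle. A *coupling* of two matrix measures $F$ and $G$ is a matrix measure on the product space whose marginals are $F$ and $G$. The following lemma collects routine facts.

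**Lemma 1.**

(i) *$\mathbf C_S$ and $\mathbf C_T$ are compatible if and only if $F_S$ and $F_T$ have a coupling. In that case $\mathbf C$ can be chosen isotropic in $\mathbf h$ if $\mathbf C_S$ is isotropic, and even in each of $\mathbf h$ and $u$ if both margins are even.*

(ii) *If some second-order field, not necessarily stationary, has covariance $\mathbf C_S$ at every date and $\mathbf C_T$ at every site, then $\mathbf C_S$ and $\mathbf C_T$ are compatible.*

(iii) *The pairs of matrix measures that have a coupling form a convex cone, which is closed under weak convergence.*

By (ii), an incompatibility cannot be removed by giving up joint stationarity or Gaussianity.

Let $F$ be a matrix measure with non-singular total mass $\Sigma$, and let $f$ be its density with respect to a dominating scalar measure $\mu$. We define the *index* of $F$ as
$$\Delta(F)=\frac{1}{\det\Sigma}\left\{\int(\det f)^{1/p}\,\mathrm d\mu\right\}^p. \tag{2}$$
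By homogeneity, it does not depend on $\mu$. We write $\Delta_S=\Delta(F_S)$ and $\Delta_T=\Delta(F_T)$. When $\Sigma=I$, the number $\Delta^{1/p}$ is the mean, under $\mathrm{tr}F/p$, of the ratio between the geometric and arithmetic means of the eigenvalues of $f$.

**Lemma 2.**

(i) *We have $0\le\Delta(F)\le1$, and $\Delta(F)=1$ if and only if $F$ is $\Sigma$ times a probability measure.*

(ii) *If $T$ is a $q\times p$ matrix of rank $q$, then $\Delta(TFT^*)\ge\Delta(F)$, with equality if $q=p$.*

(iii) *If $F'(\cdot)=\int P(\xi,\cdot)F(\mathrm d\xi)$ for a Markov kernel $P$, then $\Delta(F')\ge\Delta(F)$.*

Thus the index equals one exactly for the models $\Sigma\rho(\cdot)$ with $\rho$ a scalar correlation function. It does not depend on the units of the variables. By (iii), the index of a mixture of scalar correlation functions is at least the index of its matrix-valued mixing measure.

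**Theorem 1.** *Let $F$ and $G$ be $p\times p$ matrix measures with the same non-singular total mass. If $\Delta(F)+\Delta(G)\ge1$, then $F$ and $G$ have a coupling. In particular, for all $p$ and $d$, the margins $\mathbf C_S$ and $\mathbf C_T$ are compatible whenever*
$$\Delta_S+\Delta_T\ge1. \tag{3}$$
*If the inequality is strict and both spectral measures have Lebesgue densities, then $\mathbf C$ can be chosen strictly positive definite.*

The proof first reduces the problem to measures with finitely many atoms. It then splits any pair satisfying the strict inequality into pairs that still satisfy it and in which each measure has at most two atoms. The splitting rests on a determinantal inequality, Lemma 3 of the Appendix.

Theorem 1 can also be applied to mixing measures. Consider two linear models of coregionalization,
$$\mathbf C_S(\mathbf h)=\sum_{j=1}^nF_j\,\rho_j(\mathbf h),\qquad \mathbf C_T(u)=\sum_{k=1}^mG_k\,\rho'_k(u),$$
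with real non-negative definite coefficients, and suppose that
$$\Big\{\sum_j(\det F_j)^{1/p}\Big\}^p+\Big\{\sum_k(\det G_k)^{1/p}\Big\}^p\ge\det\Sigma .$$
The real part of a coupling provides non-negative definite matrices $M_{jk}$ with $\sum_kM_{jk}=F_j$ and $\sum_jM_{jk}=G_k$. They can be computed by semidefinite programming. The function $\sum_{j,k}M_{jk}\rho_j(\mathbf h)\rho_k'(u)$ is then a valid solution of (1).

## 3 Optimality of the condition

The region defined by (3) cannot be enlarged, even for the most familiar models.

**Theorem 2.** *Let $p\ge2$ and $d\ge1$, let $\Sigma$ be a non-singular covariance matrix, and let $\delta_S,\delta_T\ge0$ satisfy $\delta_S+\delta_T<1$. Then there are incompatible margins with colocated matrix $\Sigma$, with $\Delta_S\ge\delta_S$ and with $\Delta_T\ge\delta_T$. Each can be taken to be a linear model of coregionalization with two isotropic exponential structures.*

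For two variables, the threshold is optimal for each even spatial margin, and hence for each isotropic one.

**Theorem 3.** *Let $p=2$ and assume that $\mathbf C_S(\mathbf h)=\mathbf C_S(-\mathbf h)$ for all $\mathbf h$. Every temporal margin compatible with $\mathbf C_S$ satisfies*
$$|C_{T,12}(u)-C_{T,21}(u)|\le2(\Delta_S\det\Sigma)^{1/2},\qquad u\in\mathbb T, \tag{4}$$
*and some compatible margin attains this bound at $u=1$. For $0\le\delta\le1$, the margin $\mathbf C_S$ is compatible with all temporal margins such that $\Delta_T\ge\delta$ if and only if $\delta\ge1-\Delta_S$.*

Inequality (4) gives the index a physical meaning. The covariance of a single map limits the extent to which one variable can lead the other in time.

## 4 Application to Matérn and Gneiting models

Let $\mathcal M(\mathbf h;r,\nu)$ be the Matérn correlation function with scale $r$ and smoothness $\nu$. The parsimonious bivariate model of Gneiting et al. (2010), with unit variances, has direct covariances $\mathcal M(\cdot;r,\nu_1)$ and $\mathcal M(\cdot;r,\nu_2)$, and cross-covariance $\rho\,\mathcal M(\cdot;r,(\nu_1+\nu_2)/2)$. Choosing this model separately in space and in time can lead to an impossible specification.

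**Proposition 1.** *Let $\mathbb T=\mathbb R$, $d\ge1$ and $0<\rho<1$. There are valid parsimonious bivariate Matérn models on $\mathbb R^d$ and on $\mathbb R$, both with colocated correlation $\rho$, that are incompatible. All valid pairs with sufficiently close parameters are incompatible as well.*

We now turn to positive results for any $p$. The spatial margin of the Gneiting-Matérn model of Bourotte et al. (2016) is
$$C_{S,ij}(\mathbf h)=\sigma_i\sigma_j\rho_{ij}\,\mathcal M(\mathbf h;r_{ij},\nu_{ij}), \tag{5}$$
with $r_{ij}^2=(r_i^2+r_j^2)/2$, $\nu_{ij}=(\nu_i+\nu_j)/2$ and
$$\rho_{ij}=\beta_{ij}\frac{\Gamma(\nu_{ij})}{\{\Gamma(\nu_i)\Gamma(\nu_j)\}^{1/2}}\frac{r_i^{\nu_i}r_j^{\nu_j}}{r_{ij}^{2\nu_{ij}}},$$
where $[\beta_{ij}]$ is a correlation matrix. Put $\bar\nu=p^{-1}\sum_i\nu_i$, $\bar r^2=p^{-1}\sum_ir_i^2$ and
$$\kappa=\frac{\det[\beta_{ij}]}{\det[\rho_{ij}]}\left\{\frac{\Gamma(\bar\nu)}{\bar r^{2\bar\nu}}\right\}^p\prod_{i=1}^p\frac{r_i^{2\nu_i}}{\Gamma(\nu_i)}. \tag{6}$$

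**Corollary 1.** *Let $\mathbf C_S$ be given by (5), with non-singular colocated matrix $\Sigma$.*

(i) *Every temporal margin with $\Delta_T\ge1-\kappa$ is compatible with $\mathbf C_S$.*

(ii) *Let $\mathbb T=\mathbb Z$, and let $Q$ be the covariance matrix of the one-step linear prediction error of a series with covariance $\mathbf C_T$. The margins are compatible if $\det Q\ge(1-\kappa)\det\Sigma$.*

(iii) *Let $\mathbf C_T(u)=\sum_{k=1}^mG_k\psi_k(u)^{-\tau_k}$, where $\psi_k(u)=\alpha_k|u|^{2a_k}+1$, $\alpha_k,\tau_k>0$, $0<a_k\le1$, and the $G_k$ are real and non-negative definite with sum $\Sigma$. If $\{\sum_k(\det G_k)^{1/p}\}^p\ge(1-\kappa)\det\Sigma$, then there are real matrix measures $M_k$ on $[0,\infty)$ such that*
$$\mathbf C(\mathbf h,u)=\sum_{k=1}^m\frac1{\psi_k(u)^{\tau_k}}\int_0^\infty\exp\left\{-\frac{\xi\|\mathbf h\|^2}{\psi_k(u)^{b_k}}\right\}M_k(\mathrm d\xi) \tag{7}$$
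*is valid and satisfies (1), for all $b_k\in[0,1]$ with $b_kd/2\le\tau_k$.*

In (7), the non-separability parameters $b_k$ can be changed without affecting either margin.

As an illustration, Bourotte et al. (2016) mimic their French weather data with
$$(\nu_i)=(0.7,0.8,0.4),\quad (1/r_i)=(250,200,350)\text{ km},\quad \beta_{12}=\beta_{13}=-0.4,\quad\beta_{23}=0.25 .$$
Formula (6) gives $\kappa\approx0.872$. Their common temporal correlation can therefore be replaced by any trivariate model with the same $\Sigma$ and with $\Delta_T\ge0.13$, while the spatial margin is kept exactly. This covers every stationary vector autoregression with that $\Sigma$, of any order and with any lead-lag pattern, whose innovation covariance satisfies $\det Q\ge0.13\det\Sigma$.

## 5 Discussion

Multivariate models cannot be arbitrarily flexible in space and in time at once. They can be within the region (3), which is the best guarantee obtainable from lower bounds on the two indices. Checking it requires one integral per margin, so it can be imposed as a constraint while the margins are being fitted.

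The result has three limits. First, (3) is not necessary for a given pair. If $d=1$, $\mathbb T=\mathbb R$ and $\mathbf C_S=\mathbf C_T$, then $\mathbf C_S(h+u)$ solves (1) whatever the index. Second, by Lemma 2(ii), the index cannot increase when variables are added, so the condition may be conservative for many heterogeneous variables. Third, the theorem is an existence result. It gives no closed form for $\mathbf C$ in general, and the choice among solutions must rely on data at lags where both $\mathbf h$ and $u$ are non-zero.

## Appendix

For matrices, $\|\cdot\|$ is the Frobenius norm, and $A\succeq B$ means that $A-B$ is non-negative definite. A measure with finitely many atoms is identified with the list of its masses. After Lemmas 1 and 2, we establish two further lemmas needed for Theorem 1.

**Proof of Lemma 1**

(i) A space-time increment is the sum of a spatial and a temporal increment. A valid solution of (1) is therefore continuous. Its spectral measure is a coupling of $F_S$ and $F_T$, by uniqueness of Fourier transforms. Conversely, if $M$ is a coupling, the entrywise real part of $\int e^{\mathrm i(\omega^\top\mathbf h+\eta u)}M(\mathrm d\omega,\mathrm d\eta)$ is valid and satisfies (1). The symmetries are obtained by averaging $\mathbf C(O\mathbf h,u)$ over orthogonal matrices $O$, or $\mathbf C(\pm\mathbf h,\pm u)$ over the signs.

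(ii) By the same decomposition of increments, the covariance kernel $K(\mathbf x,\mathbf y)$ of the field is bounded and uniformly continuous. Average $K(\mathbf x+\mathbf z,\mathbf y+\mathbf z)$ over $\mathbf z$ in growing cubes of $\mathbb R^d\times\mathbb T$. By the Arzelà-Ascoli theorem, a subsequence of the averages converges locally uniformly. The limit is non-negative definite and translation invariant, and it has the same margins.

(iii) Only closedness needs a proof. Let $M_n$ be couplings whose marginals converge weakly. The scalar measures $\mathrm{tr}M_n$ are bounded and tight, and they dominate the total variation of each entry of $M_n$. By Prokhorov's theorem, a subsequence of $M_n$ converges weakly. Its limit is a coupling of the limiting marginals. $\square$

**Proof of Lemma 2**

Invariance under invertible $T$ is clear from (2), so we may assume that $\Sigma=I$. Part (i) follows from $(\det f)^{1/p}\le\mathrm{tr}f/p$, where equality holds exactly for multiples of $I$.

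For (ii) with $q<p$, an invertible change of coordinates in $\mathbb C^q$ gives $TT^*=I$. A unitary change in $\mathbb C^p$ then gives $T=[I\ \ 0]$. Let $F_1,F_2$ be the two diagonal blocks of $F$, with densities $f_1,f_2$. Fischer's inequality $\det f\le\det f_1\det f_2$ and Hölder's inequality with exponents $p/q$ and $p/(p-q)$ yield
$$\Delta(F)\le\Delta(F_1)\Delta(F_2)\le\Delta(F_1).$$

For (iii), take $\mu=\mathrm{tr}F/p$, and let $(\xi,\omega)$ have the law $\mu(\mathrm d\xi)P(\xi,\mathrm d\omega)$. The density of $F'$ with respect to the law of $\omega$ is $\mathbb E\{f(\xi)\mid\omega\}$. By Minkowski's determinant inequality, $\det^{1/p}$ is concave on the non-negative definite matrices. The conditional Jensen inequality concludes the proof. Both determinant inequalities are in Horn and Johnson (2012, Section 7.8). $\square$

The next lemma shows that any change of the total mass can be shared among the atoms at a cost controlled by the index.

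**Lemma 3.** *Let $G_1,\dots,G_m\succeq0$ be $q\times q$ matrices with sum $I$ and index $\delta>0$. Put $w_k=(\det G_k/\delta)^{1/q}$, so that $\sum_kw_k=1$. For each Hermitian matrix $A$ there are Hermitian matrices $Y_1,\dots,Y_m$, depending linearly on $A$, such that*
$$\sum_kG_k^{1/2}Y_kG_k^{1/2}=A,\qquad \delta\sum_kw_k\|Y_k\|^2\le\|A\|^2. \tag{8}$$

*Proof.* Call $k$ regular if $w_k>0$, and singular otherwise. Let $\mathcal N$ be the real vector space of Hermitian matrices $B$ such that $G_k^{1/2}BG_k^{1/2}=0$ for all singular $k$. Let $V$ be the random matrix equal to $G_k/w_k$ with probability $w_k$, for regular $k$. Then $\det V=\delta$. We first prove that
$$\mathbb E\,\mathrm{tr}(VBVB)\ge\delta\|B\|^2,\qquad B\in\mathcal N. \tag{9}$$

*Semidefinite case.* Changing the sign if necessary, let $B\succeq0$. For $W\succeq0$ we have $\mathrm{tr}(WBWB)=\|B^{1/2}WB^{1/2}\|^2$. Hence $B^{1/2}G_kB^{1/2}=0$ for singular $k$, and so $\mathbb E(B^{1/2}VB^{1/2})=B$. By Jensen's inequality, the left side of (9) is at least $\|B\|^2\ge\delta\|B\|^2$.

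*Indefinite case.* Choose an orthonormal basis in which $B=\mathrm{diag}(B_+,-B_-)$, with $B_+$ and $B_-$ non-negative definite and non-zero. For $W\succeq0$ with diagonal blocks $W_+$ and $W_-$, define
$$x(W)=\|B_+^{1/2}W_+B_+^{1/2}\|,\qquad y(W)=\|B_-^{1/2}W_-B_-^{1/2}\|.$$
Suppose that $W$ is non-singular. Write its off-diagonal block as $W_+^{1/2}KW_-^{1/2}$, and let $\varrho<1$ be the largest singular value of $K$. Then
$$1-\varrho^2\ge\det(I-K^*K)=\frac{\det W}{\det W_+\det W_-}.$$
The matrices $N_\pm=W_\pm^{1/2}B_\pm W_\pm^{1/2}$ have norms $x=x(W)$ and $y=y(W)$, and
$$\mathrm{tr}(WBWB)=x^2+y^2-2\,\mathrm{tr}(N_+KN_-K^*)\ge x^2+y^2-2\varrho^2xy .$$
Therefore
$$\mathrm{tr}(WBWB)\ge\{x(W)-y(W)\}^2+2\det W\,\frac{x(W)}{\det W_+}\,\frac{y(W)}{\det W_-}. \tag{10}$$
By continuity, $\mathrm{tr}(WBWB)\ge\{x(W)-y(W)\}^2$ for all $W\succeq0$. Since $B\in\mathcal N$, it follows that $x(G_k)=y(G_k)$ for singular $k$.

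Put $\bar x=\sum_kx(G_k)$ and $\bar y=\sum_ky(G_k)$, where the sums run over all $k$. The triangle inequality and the last remark give
$$\bar x\ge\|B_+\|,\qquad\bar y\ge\|B_-\|,\qquad\mathbb E\{x(V)-y(V)\}=\bar x-\bar y. \tag{11}$$

Next we claim that
$$\mathbb E\log\frac{x(V)}{\det V_+}\ge\log\bar x. \tag{12}$$
Let $n_+$ be the size of $B_+$, and put $z=x(V)/\|B_+\|$. The Frobenius norm is monotone on the non-negative definite matrices. Hence $z$ lies between the smallest and the largest eigenvalue of $V_+$. The function $\phi(t)=t-1-\log t$ is convex and non-negative. Thus $\phi(z)$ is at most the sum of $\phi$ over the eigenvalues of $V_+$, that is,
$$\log\frac{z}{\det V_+}\ge z-1+n_+-\mathrm{tr}V_+ .$$
Moreover, by the same monotonicity,
$$n_+-\mathbb E\,\mathrm{tr}V_+=\sum_{k\text{ singular}}\mathrm{tr}(G_k)_+\ge\sum_{k\text{ singular}}\frac{x(G_k)}{\|B_+\|}.$$
Since $\mathbb Ez=\sum_{k\text{ regular}}x(G_k)/\|B_+\|$, we obtain
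$$\mathbb E\log\frac z{\det V_+}\ge\frac{\bar x}{\|B_+\|}-1\ge\log\frac{\bar x}{\|B_+\|},$$
which is (12). The same bound holds for $y$, $V_-$ and $\bar y$. Adding the two bounds and applying Jensen's inequality gives
$$\mathbb E\left\{\frac{x(V)}{\det V_+}\,\frac{y(V)}{\det V_-}\right\}\ge\bar x\bar y .$$
Now take expectations in (10) with $W=V$. Using (11) and $\delta\le1$,
$$\mathbb E\,\mathrm{tr}(VBVB)\ge(\bar x-\bar y)^2+2\delta\bar x\bar y\ge\delta(\bar x^2+\bar y^2)\ge\delta\|B\|^2 .$$
This proves (9).

*Construction of the $Y_k$.* By (9), the form $\langle B,B'\rangle=\mathbb E\,\mathrm{tr}(VBVB')$ is an inner product on $\mathcal N$. Let $B$ be the unique element of $\mathcal N$ such that $\langle B,B'\rangle=\mathrm{tr}(AB')$ for all $B'\in\mathcal N$. For regular $k$, set $Y_k=w_k^{-1}G_k^{1/2}BG_k^{1/2}$.

The remainder $A-\sum_{k\text{ regular}}G_k^{1/2}Y_kG_k^{1/2}$ is orthogonal to $\mathcal N$ for the trace inner product. Now $\mathcal N$ is the kernel of the map $B'\mapsto(G_k^{1/2}B'G_k^{1/2})_{k\text{ singular}}$. The remainder is therefore in the range of the adjoint map, so it equals $\sum_{k\text{ singular}}G_k^{1/2}Y_kG_k^{1/2}$ for some Hermitian $Y_k$. We take the solution of least norm. Then all $Y_k$ are linear in $A$, and the first part of (8) holds. Finally, by (9),
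$$\sum_kw_k\|Y_k\|^2=\langle B,B\rangle=\mathrm{tr}(AB)\le\|A\|\,\{\langle B,B\rangle/\delta\}^{1/2},$$
which gives the second part. $\square$

The following lemma is due to Yu et al. (2010) when $q=2$. We reduce the general case to that one, for which we give a short proof by duality. It uses a variance identity as in the usual proof of Kirszbraun's extension theorem.

**Lemma 4.** *Let $F=(E,I-E)$ and $G=(E',I-E')$ be $q\times q$ matrix measures with $\Delta(F)+\Delta(G)\ge1$. Then they have a coupling.*

*Proof.* For $q=1$, the product measure is a coupling. Let $q\ge2$, let $l_0\le l_1$ be the extreme eigenvalues of $E$, and put
$$\gamma=\{l_1(1-l_0)\}^{1/2}-\{l_0(1-l_1)\}^{1/2}\ge0 .$$
Apply Lemma 2(ii) to the projection on two orthonormal eigenvectors associated with $l_0$ and $l_1$. It gives
$$\Delta(F)\le\big[(l_0l_1)^{1/2}+\{(1-l_0)(1-l_1)\}^{1/2}\big]^2=1-\gamma^2.$$
Define $l_0',l_1',\gamma'$ from $E'$ in the same way. Then $\gamma^2+\gamma'^2\le1$. We show that under this condition a coupling exists for all $E$ and $E'$ whose spectra lie in $[l_0,l_1]$ and $[l_0',l_1']$.

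Such an $E$ is a convex combination of matrices $l_0I+(l_1-l_0)P$, with $P$ an orthogonal projection, and likewise for $E'$. By convexity, we may assume that both have this form. For any two orthogonal projections, $\mathbb C^q$ is an orthogonal sum of common invariant subspaces of dimension one or two (Jordan's lemma; see Halmos, 1969). It is thus enough to treat $q=2$.

Suppose that there is no coupling. Separating $(F,G)$ from the closed convex cone of Lemma 1(iii) gives Hermitian matrices $X_1,X_2,X_1',X_2'$ such that $X_j+X_k'\succeq0$ for all $j,k$, and
$$L:=\mathrm{tr}\{X_1E+X_2(I-E)+X_1'E'+X_2'(I-E')\}<0 .$$
Put $X=X_1-X_2$ and $X'=X_1'-X_2'$. Let $j$ and $k$ be independent random indices in $\{1,2\}$, equal to 1 with probabilities $\lambda$ and $\lambda'$. Let $H=\mathbb E(X_j+X_k')\succeq0$. Then
$$L=\mathrm{tr}H+\mathrm{tr}\{X(E-\lambda I)\}+\mathrm{tr}\{X'(E'-\lambda'I)\}.$$
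The determinant is a quadratic form on the $2\times2$ Hermitian matrices, so
$$0\le\mathbb E\det(X_j+X_k')=\det H+\lambda(1-\lambda)\det X+\lambda'(1-\lambda')\det X'. \tag{13}$$

We claim that there are $\lambda\in[0,1]$ and $e\ge0$ such that
$$e^2=-\lambda(1-\lambda)\det X,\qquad\mathrm{tr}\{X(E-\lambda I)\}\ge-2\gamma e. \tag{14}$$
If $X\succeq0$, take $\lambda=0$. If $-X\succeq0$, take $\lambda=1$. Otherwise $X$ has eigenvalues $x_+>0$ and $-x_-<0$, and $\mathrm{tr}(XE)\ge l_0x_+-l_1x_-$. With $\lambda=\sin^2\vartheta$, it suffices to find $\vartheta\in[0,\pi/2]$ such that
$$c_1\sin^2\vartheta+c_2\cos^2\vartheta\le2\gamma(x_+x_-)^{1/2}\sin\vartheta\cos\vartheta,$$
where $c_1=(1-l_0)x_+-(1-l_1)x_-$ and $c_2=l_1x_--l_0x_+$. If $c_1\le0$ or $c_2\le0$, an endpoint works. Otherwise take $\tan^2\vartheta=c_2/c_1$. The left side then equals $2(c_1c_2)^{1/2}\sin\vartheta\cos\vartheta$, and the arithmetic-geometric mean inequality gives
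$$c_1c_2=\{l_1(1-l_0)+l_0(1-l_1)\}x_+x_--l_0(1-l_0)x_+^2-l_1(1-l_1)x_-^2\le\gamma^2x_+x_- .$$
This proves (14).

Choose $\lambda'$ and $e'$ in the same way. By (13), $e^2+e'^2\le\det H\le(\mathrm{tr}H)^2/4$. Hence
$$L\ge\mathrm{tr}H-2(\gamma e+\gamma'e')\ge\mathrm{tr}H-2(e^2+e'^2)^{1/2}\ge0,$$
which is a contradiction. $\square$

**Proof of Theorem 1**

Steps 1 to 3 treat finitely many atoms and a strict inequality. The reduction to extreme points is in the spirit of the localization method of convex geometry (Fradelizi and Guédon, 2004).

*Step 1: a compact set.* Fix $n$, $m$ and $c>1$. Let $\mathcal K$ be the set of pairs $F=(F_1,\dots,F_n)$, $G=(G_1,\dots,G_m)$ of $p\times p$ matrix measures that have a common total mass $S$ of trace one and satisfy $\Delta(F)+\Delta(G)\ge c$. Here $S$ may be singular. The indices are computed after restricting all matrices to the range of $S$.

The set $\mathcal K$ is bounded. To see that it is closed, take a convergent sequence in $\mathcal K$, and let $\mathcal R$ be the range of the limiting total mass. Compress every term of the sequence to $\mathcal R$. The compressed total masses are eventually non-singular. By Lemma 2(ii), the indices of the compressed measures then have a sum at least $c$. These indices converge to those of the limit, which therefore belongs to $\mathcal K$.

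The convex hull of $\mathcal K$ is thus compact. It is the convex hull of its extreme points, and these belong to $\mathcal K$. By Lemma 1(iii), it suffices to show that each extreme point has a coupling.

*Step 2: an extreme point has at most two non-zero atoms in each measure.* Let $(F,G)$ be an extreme point, and let $q$ be the rank of $S$. Restrict all matrices to the range of $S$ and multiply them on both sides by $S^{-1/2}$. The total mass becomes the $q\times q$ identity. Put $\delta=\Delta(F)$ and $\delta'=\Delta(G)$. Both are at least $c-1>0$.

Suppose that at least three $F_j$ are non-zero. Consider the real vectors $\theta=(\theta_j)$, indexed by the non-zero atoms, such that $\sum_j\theta_j\mathrm{tr}F_j=0$. They form a space of dimension at least two. For such a vector, put
$$A=\sum_j\theta_jF_j,\qquad\bar\theta=\sum_j\theta_j(\det F_j/\delta)^{1/q}.$$
Let $w_k$ and $Y_k$ be given by Lemma 3, applied to $G$ and $A$. For small $|\varepsilon|$, the matrices
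$$F_j^\varepsilon=(1+\varepsilon\theta_j)F_j,\qquad G_k^\varepsilon=G_k^{1/2}(I+\varepsilon Y_k)G_k^{1/2}$$
define two matrix measures with the same total mass $I+\varepsilon A$. Since $\mathrm{tr}A=0$,
$$D_\varepsilon:=\det(I+\varepsilon A)=1-\tfrac12\varepsilon^2\|A\|^2+O(|\varepsilon|^3).$$
For the first measure,
$$D_\varepsilon\,\Delta(F^\varepsilon)=\delta(1+\varepsilon\bar\theta)^q\ge\delta+\varepsilon q\delta\bar\theta .$$
For the second, we use in turn the weighted arithmetic-geometric mean inequality, the bound $e^t\ge1+t$, and (8):
$$\begin{aligned}
D_\varepsilon\,\Delta(G^\varepsilon)&=\delta'\Big\{\sum_kw_k\det(I+\varepsilon Y_k)^{1/q}\Big\}^q\\
&\ge\delta'\Big\{1+\sum_kw_k\log\det(I+\varepsilon Y_k)\Big\}\\
&\ge\delta'+\varepsilon\delta'\sum_kw_k\mathrm{tr}Y_k-\tfrac12\varepsilon^2\|A\|^2+O(|\varepsilon|^3).
\end{aligned}$$
The quantity $q\delta\bar\theta+\delta'\sum_kw_k\mathrm{tr}Y_k$ is linear in $\theta$. We may therefore choose $\theta\ne0$ for which it vanishes. With this choice,
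$$D_\varepsilon\{\Delta(F^\varepsilon)+\Delta(G^\varepsilon)-\delta-\delta'\}\ge\tfrac12(\delta+\delta'-1)\,\varepsilon^2\|A\|^2+O(|\varepsilon|^3). \tag{15}$$
If $A\ne0$, the right side of (15) is positive for small $\varepsilon\neq0$, because $\delta+\delta'>1$. If $A=0$, then all $Y_k$ vanish, so $\bar\theta=0$ and both indices are constant. In either case $\Delta(F^\varepsilon)+\Delta(G^\varepsilon)\ge c$ for all small $\varepsilon$ of both signs.

The pair $(F,G)$ is the midpoint of $(F^\varepsilon,G^\varepsilon)$ and $(F^{-\varepsilon},G^{-\varepsilon})$. These two pairs are not proportional to $(F,G)$, since a non-zero $\theta$ with $\sum_j\theta_j\mathrm{tr}F_j=0$ is not constant. Return to the original coordinates and normalize the traces. This writes the extreme point as a proper convex combination of two other points of $\mathcal K$, which is impossible. Hence $F$ has at most two non-zero atoms. By symmetry, so has $G$.

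*Step 3: conclusion for a strict inequality.* By Lemma 4, every extreme point has a coupling, and so has every point of $\mathcal K$. Since $c>1$ is arbitrary, the theorem holds for finitely many atoms when $\Delta(F)+\Delta(G)>1$.

*Step 4: equality.* Suppose that there are finitely many atoms, that the total mass is $\Sigma$, and that $\Delta(F)+\Delta(G)=1$. We may assume that $\Delta(F)<1$. For $0<\varepsilon<1$, the measure $((1-\varepsilon)F_1,\dots,(1-\varepsilon)F_n,\varepsilon\Sigma)$ has index
$$\{(1-\varepsilon)\Delta(F)^{1/p}+\varepsilon\}^p>\Delta(F).$$
It can be coupled with $G$ by Step 3. Let $\varepsilon\to0$ and apply Lemma 1(iii).

*Step 5: arbitrary measures.* On each of the two spaces, take Borel maps with finitely many values that converge pointwise to the identity. The images of $F$ and $G$ under these maps converge weakly to $F$ and $G$. By Lemma 2(iii), their indices still have a sum at least one. They can therefore be coupled, and Lemma 1(iii) gives a coupling of $F$ and $G$. Compatibility under (3) follows from Lemma 1(i).

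*Step 6: strict positive definiteness.* We may assume that $\Sigma=I$. Let $f$ and $g$ be the Lebesgue spectral densities. Since (3) is strict, both indices are positive. The smallest eigenvalues of $f$ and $g$ can thus be normalized to probability densities $f_0$ and $g_0$.

For small $\varepsilon>0$, the functions $f-\varepsilon f_0I$ and $g-\varepsilon g_0I$ are densities of matrix measures with mass $(1-\varepsilon)I$. By dominated convergence, they still satisfy (3). Add $\varepsilon f_0(\omega)g_0(\eta)I\,\mathrm d\omega\,\mathrm d\eta$ to a coupling of these measures. The result is a coupling of $F_S$ and $F_T$. Its covariance is strictly positive definite, because a non-trivial finite combination of distinct complex exponentials vanishes only on a Lebesgue null set. $\square$

**Proof of Theorem 2**

We transfer the two-atom example of Busch (1986) to exponential models. By a linear change of variables, we may assume that $\Sigma=I$. Put $\gamma=(1-\delta_S)^{1/2}$ and $\gamma'=(1-\delta_T)^{1/2}$, so that $\gamma^2+\gamma'^2>1$. With $\mathbf e_1,\mathbf e_2$ the first two coordinate vectors, let
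$$U=\mathbf e_1\mathbf e_1^\top-\mathbf e_2\mathbf e_2^\top,\qquad U'=\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top .$$
For integers $N\ge2$, define
$$\mathbf C_S(\mathbf h)=\frac{I+\gamma U}2e^{-\|\mathbf h\|}+\frac{I-\gamma U}2e^{-\|\mathbf h\|/N},\qquad
\mathbf C_T(u)=\frac{I+\gamma'U'}2e^{-|u|}+\frac{I-\gamma'U'}2e^{-|u|/N}.$$
The two mixing measures have indices $1-\gamma^2$ and $1-\gamma'^2$. Lemma 2(iii) gives $\Delta_S\ge\delta_S$ and $\Delta_T\ge\delta_T$.

Suppose that these margins are compatible for every $N$. Label a frequency $+1$ if its distance from zero exceeds $N^{-1/2}$, and $-1$ otherwise. As $N\to\infty$, the spectral mass of the first structure concentrates on the label $+1$, and that of the second on the label $-1$. By Lemma 1, there are matrices $M_{jk}\succeq0$, $j,k=\pm1$, with
$$\sum_kM_{jk}=\frac{I+j\gamma U}2,\qquad\sum_jM_{jk}=\frac{I+k\gamma'U'}2 .$$
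The matrix $U^2$ is the projection on the first two coordinates, and $(\gamma^2+\gamma'^2)^{1/2}U^2\succeq j\gamma U+k\gamma'U'$. Therefore
$$2(\gamma^2+\gamma'^2)=\sum_{j,k}\mathrm{tr}\{M_{jk}(j\gamma U+k\gamma'U')\}\le2(\gamma^2+\gamma'^2)^{1/2}.$$
This contradicts $\gamma^2+\gamma'^2>1$. $\square$

**Proof of Theorem 3**

Since $\mathbf C_S$ is real and even, the density $f$ of $F_S$ with respect to $\mu=\mathrm{tr}F_S$ is real. Let $M$ be a coupling of $F_S$ and $F_T$, and fix $u$. Let $R(\omega)$ be the density with respect to $\mu$ of the first marginal of $\sin(\eta u)M(\mathrm d\omega,\mathrm d\eta)$. It is Hermitian, and $f\pm R\succeq0$ almost everywhere.

Averaging $f+R$ with the complex conjugate of $f-R$ gives $f+\mathrm i\,\mathrm{Im}R\succeq0$. Taking the determinant yields $(\mathrm{Im}R_{12})^2\le\det f$. On the other hand,
$$\mathbf C_T(u)-\mathbf C_T(u)^\top=\mathbf C_T(u)-\mathbf C_T(-u)=2\mathrm i\int R\,\mathrm d\mu .$$
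The left side is real, so its $(1,2)$ entry equals $-2\int\mathrm{Im}R_{12}\,\mathrm d\mu$. Its modulus is at most $2\int(\det f)^{1/2}\mathrm d\mu$, which proves (4).

For $0\le\delta\le1$, consider
$$\mathbf C_T(u)=\Sigma\cos\frac{\pi u}2+J\sin\frac{\pi u}2,\qquad J=\{(1-\delta)\det\Sigma\}^{1/2}\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Its spectral measure has the masses $(\Sigma\mp\mathrm iJ)/2$ at $\pm\pi/2$. They have positive diagonal entries and determinant $\delta\det\Sigma/4$. This margin is therefore valid, with $\Delta_T=\delta$. At $u=1$, the left side of (4) equals $2\{(1-\delta)\det\Sigma\}^{1/2}$.

If $\delta<1-\Delta_S$, this margin violates (4) and is incompatible with $\mathbf C_S$. If $\delta\ge1-\Delta_S$, every margin with $\Delta_T\geq\delta$ is compatible by Theorem 1. The choice $\delta=1-\Delta_S$ gives equality in (4). $\square$

**Proof of Proposition 1**

Take $r=1$. The spectral density of $\mathcal M(\cdot;1,\nu)$ on $\mathbb R^d$ is $c_d(\nu)(1+\|\omega\|^2)^{-\nu-d/2}$, where $c_d(\nu)=\pi^{-d/2}\Gamma(\nu+d/2)/\Gamma(\nu)$. The parsimonious model is thus valid exactly when
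$$|\rho|\le\bar\rho_d(\nu_1,\nu_2):=\frac{\{c_d(\nu_1)c_d(\nu_2)\}^{1/2}}{c_d\{(\nu_1+\nu_2)/2\}},$$
and its spectral matrix has rank one everywhere in the case of equality. The function $\bar\rho_d$ is continuous and equals one on the diagonal. It tends to zero when one argument tends to zero and the other is fixed. We may therefore choose $\nu_1<\nu_2$ in space and $\nu_1'>\nu_2'$ in time such that $\bar\rho_d(\nu_1,\nu_2)=\bar\rho_1(\nu_1',\nu_2')=\rho$.

The spatial and temporal spectral matrices $f$ and $g$ then have null vectors $(1,-x(\omega))^\top$ and $(1,-y(\eta))^\top$. Here $x=(f_{11}/f_{22})^{1/2}$ tends to infinity with $\|\omega\|$, while $y=(g_{11}/g_{22})^{1/2}$ is bounded.

Suppose that $M$ is a coupling. The quadratic form of $M$ at each of the two null vectors integrates to zero, by the marginal conditions. The density of $M$ with respect to $\mathrm{tr}M$ is non-negative definite and non-zero, and it annihilates both vectors almost everywhere. Hence $x(\omega)=y(\eta)$ almost everywhere for $\mathrm{tr}M$. This is impossible, since $\mathrm{tr}F_S$ gives positive mass to $\{x>\sup y\}$.

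The spectral measures depend continuously on the parameters. The last assertion thus follows from Lemma 1(iii). $\square$

**Proof of Corollary 1**

Bourotte et al. (2016, proof of Theorem 1) show that (5) equals $\int_0^\infty e^{-\xi\|\mathbf h\|^2}F_{ij}(\mathrm d\xi)$, where the matrix measure $F$ has density $[\sigma_i\sigma_j\beta_{ij}\{m_i(\xi)m_j(\xi)\}^{1/2}]$ and
$$m_i(\xi)=\frac{(r_i^2/4)^{\nu_i}}{\Gamma(\nu_i)}\,\xi^{-1-\nu_i}e^{-r_i^2/(4\xi)}.$$
The determinant of this density is $\det[\beta_{ij}]\prod_i\sigma_i^2m_i(\xi)$. Since
$$\int_0^\infty\xi^{-1-\bar\nu}e^{-\bar r^2/(4\xi)}\mathrm d\xi=\Gamma(\bar\nu)(\bar r^2/4)^{-\bar\nu},$$
we obtain $\Delta(F)=\kappa$. Lemma 2(iii) gives $\Delta_S\ge\kappa$, and (i) follows from Theorem 1.

For (ii), let $g$ be the density of the absolutely continuous part of $F_T$. The formula of Wiener and Masani (1957) states that
$$\det Q=\exp\Big\{\frac1{2\pi}\int_{-\pi}^\pi\log\det(2\pi g)\,\mathrm d\eta\Big\}.$$
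By Jensen's inequality, $\det Q\le\{\int(\det g)^{1/p}\mathrm d\eta\}^p\le\Delta_T\det\Sigma$. Hence (i) applies.

For (iii), Theorem 1 gives a coupling of $F$ and $(G_1,\dots,G_m)$. Its real part consists of matrix measures $M_k$ with sum $F$ and total masses $G_k$. The function (7) then satisfies (1). For each $k$ and $\xi$, the scalar function $\psi_k(u)^{-\tau_k}\exp\{-\xi\|\mathbf h\|^2/\psi_k(u)^{b_k}\}$ is a covariance function when $0\le b_k\le1$ and $\tau_k\ge b_kd/2$ (Gneiting, 2002). Integrating scalar covariance functions against a matrix measure preserves non-negative definiteness, so (7) is valid. $\square$
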